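\documentclass[aps,pre,a4paper,10pt,twocolumn,showkeys,reprint,floatfix]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The effective number of correlated samples in large-dimensional covariance cleaning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{random matrix theory, free probability, shrinkage estimators, effective sample size, comparison of experiments}

\begin{abstract}
How many independent samples are $T$ auto-correlated samples worth, once the eigenvalues of their $N\times N$ sample covariance matrix have been optimally cleaned? We study this for the Gaussian sandwich model with a positive Lipschitz spectral density, as $N,T\to\infty$ at fixed ratio. To each sampling scheme we attach the closed curve traced by the $M$-transform of its pure-noise spectrum. If the curve has no self-intersections, the scheme is at least as good as another one, for every population covariance $C$ and every target $f(C)$, exactly when its curve encloses the other and its rank is no smaller. Independent samples give circles. For all our schemes, the optimal loss lies between those of $T_-$ and $T_+$ independent samples, with explicit $T_\pm$ that do not depend on $C$. The number $T_+$ is always optimal, and $T_-$ is optimal over all targets when the curve has no self-intersections. For exponentially-decaying auto-correlations we find $T_\pm$ algebraically and prove that a longer correlation time $\tau$ never helps. Keeping only every $k$-th sample never helps if $N\tau\le T$, but it can help if $N\tau=10\,T$.
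\end{abstract}

\maketitle

\section{Introduction}

Successive measurements are seldom independent. Configurations in a Monte Carlo run, readings of a sensor array and monthly climate fields all remember their past. The customary way to account for this is to say that $T$ correlated samples are worth some smaller \textit{effective number} of independent ones~\cite{BH}.

For a covariance matrix $C$ of $N$ variables, with $N$ comparable to $T$, the sample estimator $E$ is not used as it stands: its eigenvalues are first cleaned. The optimal rule is due to Ledoit and P\'ech\'e~\cite{LP} for independent samples, and to Burda and Jarosz~\cite{BJ} for auto-correlated ones. The latter authors remark that auto-correlations act like a reduction of $T$, and they experiment with the number $T(1-e^{-1/\tau})$ for a correlation time $\tau$. This raises a question about the \textit{loss} that remains after cleaning. How many independent samples would give an equally accurate cleaned estimator?

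Optimal rules are now known for general free multiplicative noise~\cite{BABP,FNS}, for weighted samples~\cite{O} and for variance components~\cite{XJ}. So are the thresholds at which a single spike of $C$ becomes visible~\cite{BGN,DY}. These results treat one noise at a time, whereas we need to compare two noises for all $C$ at once. Classically this is Blackwell's comparison of experiments~\cite{Bl}. There, one location noise is worse than another exactly when it is the other plus an independent term~\cite{Boll}. The free analog of the sufficiency part follows from Biane's work~\cite{Bi98}: multiplying the noise by a further free factor cannot help. We know of no earlier necessary and sufficient criterion in the free setting.

We give one that requires no factorization. Each noise defines a closed plane curve, and noises are compared by their ranks and by which curve encloses which (Theorem~\ref{th:compare}). The criterion is exact when the better noise has a curve without self-intersections. It yields two effective numbers of samples, which differ for every correlated series in our class (Theorem~\ref{th:eff}). We then work out the exponential model of~\cite{BJ} (Theorems~\ref{th:exp} and~\ref{th:paths}).

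\section{Covariance cleaning and its loss}

\subsection{The sandwich model}

As in~\cite{BJW,BJ}, the sample estimator is
\begin{equation}\label{eq:model}
E=\sqrt{C}\,W\sqrt{C},\qquad W=\frac1T XAX^{\top},
\end{equation}
where $X$ is $N\times T$ with independent standard Gaussian entries and $A$ is the auto-correlation matrix. We let $N,T\to\infty$ with $N/T\to q\in(0,\infty)$. All statements refer to this limit, so numbers of samples matter only through their ratios to $N$.

The matrices $C$ and $A$ have bounded norms and limiting eigenvalue distributions $\mu$ and $\nu$. The \textit{population} $\mu$ is any compactly supported probability measure on $[0,\infty)$ other than $\delta_0$. We assume throughout that $\nu$ has mean one, that its support is an interval $[a_-,a_+]\subset(0,\infty)$, possibly a point, and that
\begin{equation}\label{eq:assume}
\int\frac{\dd\nu(a)}{(x-a)^2}=\infty\quad\text{for all }x\in[a_-,a_+].
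\end{equation}
By Szeg\H{o}'s theorem, this covers every stationary process with a positive Lipschitz spectral density. The stationary, invertible VARMA models of~\cite{BJ} are examples.

We call $W$, or the pair $(q,\nu)$, the \textit{noise}. Its normalized rank is $\rk W=\min(1,1/q)$. The \textit{white} noise of $T'$ independent samples, with $\nu=\delta_1$, is denoted $W_0(T')$.

\subsection{Optimal loss and the ordering of noises}

Pick an eigenvalue $c_j$ of $C$ and an eigenvalue $\lambda_i$ of $E$ with probability $|\langle\lambda_i|c_j\rangle|^2/N$. Since $W$ is rotationally invariant, it is asymptotically free from $C$. The random pair therefore has a limit $(c,\lambda)$, with
\begin{equation}
\EE[f(c)g(\lambda)]=\lim\frac1N\Tr f(C)g(E)
\end{equation}
for continuous $f$ and $g$. Its law is the \textit{overlap measure} of~\cite{FNS}.

We estimate a \textit{target} $f(C)$ by a function $g(E)$ of the sample estimator. The target may be $C$, its inverse when it exists, or a smoothed projector on some principal components. The optimal loss is
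\begin{align}
L_f(\mu,W)&=\inf_g\,\lim\frac1N\Tr\big(g(E)-f(C)\big)^2\nonumber\\
&=\EE f(c)^2-\EE\big[\EE(f(c)\,|\,\lambda)^2\big].\label{eq:loss}
\end{align}
For $f(c)=c$ we write $L(\mu,W)$ and call it the \textit{plain loss}. In that case $\EE(c\,|\,\lambda)$ is the cleaned eigenvalue of~\cite{LP,BJ}.

We say that $W$ is \textit{at least as good as} $W'$, and write $W\succeq W'$, if
\begin{equation}
L_f(\mu,W)\le L_f(\mu,W')\quad\text{for all }\mu\text{ and }f.
\end{equation}
Primes will always refer to the second noise, and never to derivatives. Note that only functions of $E$ compete in~(\ref{eq:loss}). Whitening the raw data with a known $A$ is a different procedure, which restores $T$ independent samples.

\section{Random matrix theory for comparing noises}

\subsection{Subordination and eigenvector overlaps}

The $M$-transform of a measure $\rho$ is
\begin{equation}
m_\rho(z)=\int\frac{\lambda\,\dd\rho(\lambda)}{z-\lambda}=zg_\rho(z)-1,
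\end{equation}
the second form holding for a probability measure with Stieltjes transform $g_\rho$. We write $m_C$, $m_W$, $m_E$ for the transforms of the limiting spectra $\mu$, $\rho_W$, $\rho_E$.

Let $\mathcal S$ be the class of analytic functions $\phi$ on the upper half-plane $\CC^+$ which satisfy
\begin{equation}\label{eq:class}
\arg z\le\arg\phi(z)<\pi,
\end{equation}
and which extend to a neighborhood of infinity with a simple pole there and real Laurent coefficients.

Our main input is the subordination theorem for free products~\cite{Bi98,BB}. It provides $Z,\zeta\in\mathcal S$ such that
\begin{equation}\label{eq:sub}
m\equiv m_E(z)=m_C(Z)=m_W(\zeta),\quad Z\zeta=z\Big(1+\frac1m\Big),
\end{equation}
and
\begin{equation}\label{eq:cond}
\EE\Big(\frac{\lambda}{z-\lambda}\,\Big|\,c\Big)=\frac{c}{Z(z)-c}.
\end{equation}
The last relation is the matrix Mar\v{c}enko-Pastur equation of~\cite{BJW,BJ}.

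Following Biane~\cite{Bi98} (see also~\cite{FHS}), we attach to each $\phi\in\mathcal S$ a Markov kernel $\Pi_\phi$ on $[0,\infty)$, defined by
\begin{equation}\label{eq:kernel}
\int\frac{\lambda\,\Pi_\phi(x,\dd\lambda)}{z-\lambda}=\frac{x}{\phi(z)-x}.
\end{equation}
For $x=0$ this gives $\delta_0$. For $x>0$, the function $\phi/[z(\phi-x)]$ has argument in $(-\pi,0)$ by~(\ref{eq:class}), and behaves as $1/z$ at infinity. It is thus the Stieltjes transform of a probability measure satisfying~(\ref{eq:kernel}). That measure lives on $[0,\infty)$, because the right hand side of~(\ref{eq:kernel}) has negative imaginary part.

By~(\ref{eq:cond}), $\Pi_Z(c,\cdot)$ is the conditional law of $\lambda$ given $c$. Applying~(\ref{eq:kernel}) twice shows that composing functions composes kernels,
\begin{equation}\label{eq:compose}
\Pi_{Z\circ\phi}(c,\cdot)=\int\Pi_Z(c,\dd\lambda)\,\Pi_\phi(\lambda,\cdot).
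\end{equation}

\subsection{Removing the population}

The function $Z$ depends on the unknown $\mu$ through a nonlinear equation. The key step is that a relation between two noises, checked at $C=\mathbb I$, carries over to every population.

\begin{lemma}\label{lem:lift}
Suppose that $m_{W'}=m_W\circ\phi_0$ with $\phi_0\in\mathcal S$. Then for every $\mu$ there is a $\phi\in\mathcal S$ with $Z'=Z\circ\phi$, and $W\succeq W'$.
\end{lemma}

\textit{Proof.} For $z\in\CC^+$ put $m=m_{E'}(z)$ and $\tilde\zeta=\phi_0(\zeta'(z))$, so that $m=m_W(\tilde\zeta)$. Define
\begin{equation}\label{eq:phi}
\phi(z)=\frac{z\,\tilde\zeta}{\zeta'}=\frac{Z'\,\tilde\zeta}{1+1/m}.
\end{equation}
Let $\vartheta=\arg(1+1/m)\in(0,\pi)$. Equation~(\ref{eq:sub}) gives $\arg Z'+\arg\zeta'=\arg z+\vartheta$, as both sides lie in $(0,2\pi)$. The number
\[
\frac{\tilde\zeta}{1+1/m}=\tilde\zeta-\frac1{g_W(\tilde\zeta)}
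\]
has non-positive imaginary part, as for any probability measure. Together with~(\ref{eq:class}) for $\phi_0$, this gives $\arg\zeta'\le\arg\tilde\zeta\le\vartheta$. Hence
\[
\arg z\le\arg z+\arg\tilde\zeta-\arg\zeta'\le\arg Z'<\pi,
\]
and $\phi\in\mathcal S$.

Near infinity all $M$-transforms are invertible, and~(\ref{eq:sub}) reads
\[
m_E^{-1}(m)=\frac{m_C^{-1}(m)\,m_W^{-1}(m)}{1+1/m}.
\]
Comparison with~(\ref{eq:phi}) shows that $\phi(z)=m_E^{-1}(m)$ for large $z$. Thus $Z(\phi(z))=m_C^{-1}(m)=Z'(z)$ there, and on all of $\CC^+$ by analyticity.

By~(\ref{eq:compose}), the pairs $(c,\lambda)$ and $(c,\lambda')$ are marginals of one Markov chain,
\begin{equation}\label{eq:chain}
c\ \longrightarrow\ \lambda\ \longrightarrow\ \lambda'.
\end{equation}
So $\EE(f(c)|\lambda')$ is a conditional expectation of $\EE(f(c)|\lambda)$, and Jensen's inequality in~(\ref{eq:loss}) finishes the proof.~$\square$

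\subsection{The noise curve}

We now need the global shape of $m_W$. Put
\begin{equation}
u(\omega)=\int\frac{a\,\dd\nu(a)}{\omega-a},\qquad p(\omega)=\int\frac{a^2\,\dd\nu(a)}{|\omega-a|^2}.
\end{equation}
The scalar Mar\v{c}enko-Pastur equation~\cite{BJ,CH} at $C=\mathbb I$ says that, for large $\omega$,
\begin{equation}\label{eq:param}
m_W(z(\omega))=\frac{u(\omega)}q,\qquad z(\omega)=\omega\,\big(q+u(\omega)\big).
\end{equation}
We extend it by the argument used in~\cite{Bi97} for semicircular noise. Since $z=q\omega+1+\int a^2(\omega-a)^{-1}\dd\nu$, we have $\im z=(q-p)\im\omega$. The function $p$ is strictly decreasing in $\im\omega>0$. On the real axis, by~(\ref{eq:assume}), it exceeds $q$ exactly on an interval $(\omega_-,\omega_+)\supset[a_-,a_+]$. So $\Omega=\{\omega\in\CC^+:p<q\}$ is the region above two real rays and an arc $p=q$ which joins $\omega_-$ to $\omega_+$.

On the open arc and the open rays, $\re(\dd z/\dd\omega)>0$. The real number $z$ therefore increases strictly along $\partial\Omega$. Consequently $z(\omega)$ maps $\overline\Omega$ homeomorphically onto the closed upper half-plane, and~(\ref{eq:param}) holds throughout.

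It follows that the nonzero eigenvalues of $W$ fill one interval $I=[z(\omega_-),z(\omega_+)]$, and that $m_W$ is continuous up to both sides of $I$. We define the \textit{noise curve} by
\begin{equation}
\Gamma_W=\{m_W(\lambda\pm\ii0^+):\lambda\in I\}.
\end{equation}
It is a closed curve, symmetric about the real axis. It meets that axis only at the two \textit{edge values} $m_\pm=u(\omega_\pm)/q$, where $m_-<0<m_+$. The Cauchy-Schwarz inequality $|u|^2\le p$ gives
\begin{equation}\label{eq:CS}
|m|^2\le T/N\quad\text{on }\Gamma_W.
\end{equation}
For white noise this is an equality, and the curve is the circle of radius $\sqrt{T/N}$.

Let $\mathcal D_W$ be the component of $\CC\setminus\Gamma_W$ containing $0$. Let $\mathcal H_W$ be the \textit{filled curve}, i.e., the complement of the unbounded component. If $\Gamma_W$ is \textit{simple}, meaning that it has no self-intersections, then $\mathcal D_W$ is the interior of $\mathcal H_W$.

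By the argument principle, the number of solutions of $m_W(z)=v$ on the Riemann sphere cut along $I$ is constant on each component of $\CC\setminus\Gamma_W$. Outside $\mathcal H_W$ it is zero, since $m_W$ is bounded. On $\mathcal D_W$ it is one, since $m_W$ vanishes only at infinity, and to first order. Thus $m_W$ takes its values in $\mathcal H_W$, and has an inverse on $\mathcal D_W$.

\subsection{The comparison theorem}

We can now state the main result.

\begin{theorem}\label{th:compare}
Let $W$ and $W'$ be two noises.

(i) If $\rk W'\le\rk W$ and the interior of $\mathcal H_{W'}$ lies in $\mathcal D_W$, then $W\succeq W'$.

(ii) If $W\succeq W'$, then $\rk W'\le\rk W$ and $\mathcal H_{W'}\subset\mathcal H_W$.

(iii) If merely $L(\mu,W)\le L(\mu,W')$ for all two-point populations $\mu$, then $\rk W'\le\rk W$ and
\[
m'_+\le m_+,\qquad\min(m'_-,-1)\ge\min(m_-,-1).
\]
In particular, when $\Gamma_W$ is simple,
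\begin{equation}\label{eq:main}
W\succeq W'\iff\mathcal H_{W'}\subset\mathcal H_W\ \text{and}\ \rk W'\le\rk W.
\end{equation}
\end{theorem}

\textit{Proof of (i).} The range of $m_{W'}$ is an open subset of $\mathcal H_{W'}$, so it lies in $\mathcal D_W$. Hence $\phi_0=m_W^{-1}\circ m_{W'}$ is well defined off $I'$. It commutes with conjugation, has a simple pole at infinity, and maps $\CC^+$ into itself.

The transform $m_W$ maps $(-\infty,0)$ onto $(-\rk W,0)$, and likewise for $W'$. By the rank condition, $\phi_0$ is therefore negative on the negative axis. The bounded harmonic function $\arg\phi_0(z)-\arg z$ tends to zero on that axis, and its lower limit on the positive axis is non-negative. So it is non-negative on $\CC^+$. Thus $\phi_0\in\mathcal S$, and Lemma~\ref{lem:lift} applies.~$\square$

Parts (ii) and (iii) are proved in appendix~\ref{app:converse}.

The chain~(\ref{eq:chain}) says that $\lambda'$ is a garbling of $\lambda$ in Blackwell's sense. Part (i) thus also orders the optimal values of all losses $\EE\,\ell(g(\lambda),c)$ with $\ell\ge0$, Stein's loss among them. As a sanity check, two white noises have concentric circles as their curves, and~(\ref{eq:main}) says that more independent samples are better.

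\section{Effective number of samples}

To compare $W$ with independent samples, we inscribe and circumscribe circles centered at zero. Define
\begin{equation}\label{eq:Tpm}
T_-=N\min_{m\in\Gamma_W}|m|^2,\qquad
T_+=\begin{cases}Nm_-^2,&q<1,\\ T,&q\ge1.\end{cases}
\end{equation}
For $q<1$ we have $\omega_-<0$, because $p(0)=1$. The second number is then
\begin{equation}
T_+=T\,\frac{\big(\int t_-\,\dd\nu\big)^2}{\int t_-^2\,\dd\nu},\qquad t_-(a)=\frac{a}{a+|\omega_-|},
\end{equation}
with $|\omega_-|$ fixed by $\int t_-^2\,\dd\nu=q$. For reference, $T_{\rm cl}=T/\int a^2\dd\nu$ is the classical effective number, which matches the squared error of the \textit{uncleaned} estimator.

\begin{theorem}\label{th:eff}
For every population $\mu$ and every target $f$,
\begin{equation}\label{eq:bracket}
L_f\big(\mu,W_0(T_+)\big)\le L_f(\mu,W)\le L_f\big(\mu,W_0(T_-)\big).
\end{equation}

(i) The number $T_+$ cannot be lowered, even for the plain loss and two-point populations.

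(ii) If $\Gamma_W$ is simple, $T_-$ cannot be raised. For any $\Gamma_W$, it cannot be raised above $Nm_+^2$, even for the plain loss and two-point populations.

(iii) We have $T_-\le T_{\rm cl}\le T_+\le T$, and $T_-=T_+$ only for white noise.
\end{theorem}

\textit{Proof.} We first show that for $q<1$ the point of $\Gamma_W$ farthest from zero is $m_-$. Let $\omega$ lie on the arc $p=q$, and put $t(a)=a/(\omega-a)$. Then $\int(|t|^2-t_-^2)\dd\nu=0$. The integrand has the sign of
\[
\omega_-^2-|\omega|^2+2a(\re\omega-\omega_-),
\]
which is non-decreasing in $a$ and must vanish at some $a_0\in[a_-,a_+]$. Since $t_-$ is increasing,
\[
|t|-t_-\le\frac{|t|^2-t_-^2}{2t_-(a)}\le\frac{|t|^2-t_-^2}{2t_-(a_0)}.
\]
Integrating, we obtain
\begin{equation}\label{eq:far}
|u(\omega)|\le\int|t|\,\dd\nu\le\int t_-\,\dd\nu=|u(\omega_-)|,
\end{equation}
as claimed. Moreover $t_-<1$ gives $\int t_-\dd\nu>\int t_-^2\dd\nu=q$. So $m_-<-1$ and $T_+>N$.

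By~(\ref{eq:far}) for $q<1$, and by~(\ref{eq:CS}) for $q\ge1$, the set $\mathcal H_W$ lies in the closed disc of radius $\sqrt{T_+/N}$. In both cases $W_0(T_+)$ and $W$ have equal ranks. On the other side, the open disc of radius $\sqrt{T_-/N}$ misses $\Gamma_W$, so it lies in $\mathcal D_W$. The rank condition holds because $T_-\le T$ by~(\ref{eq:CS}). Theorem~\ref{th:compare}(i) now gives both halves of~(\ref{eq:bracket}).

Replacing $T_+$ by a smaller number violates Theorem~\ref{th:compare}(iii), through the rank if $q\ge1$, and through the left edge value if $q<1$. This proves (i). If $\Gamma_W$ is simple and $W\succeq W_0(T')$, then by~(\ref{eq:main}) the open disc of radius $\sqrt{T'/N}$ lies in $\mathcal D_W$, so $T'\le T_-$. The rest of (ii) is the condition on the right edge value in Theorem~\ref{th:compare}(iii).

For (iii), note that $m_W^{-1}(m)=1/m+1+N/T_{\rm cl}+O(m)$. Any $\phi_0$ as in Lemma~\ref{lem:lift} thus equals $z+N/T_{\rm cl}-N/T'_{\rm cl}+O(1/z)$, and~(\ref{eq:class}) on the imaginary axis forces $T'_{\rm cl}\le T_{\rm cl}$. Apply this to both halves of~(\ref{eq:bracket}). The bound $T_+\le T$ follows from~(\ref{eq:CS}). Finally, let $\nu\ne\delta_1$. If $q\ge1$, then $T_{\rm cl}<T=T_+$. If $q<1$, the first inequality in~(\ref{eq:far}) is strict for non-real $\omega$. In both cases $T_-<T_+$.~$\square$

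The edge values have a direct meaning. An isolated population eigenvalue $1+b$, on a background of ones, separates from the noise when $m_-<1/b<m_+$~\cite{BGN}. For $q<1$, Theorem~\ref{th:eff} thus says that correlated samples are worth most when the task is to detect a direction of unusually \textit{small} variance.

\section{Examples}

\subsection{Exponentially-decaying auto-correlations}

Let $A_{ts}=e^{-|t-s|/\tau}$, and denote the noise by $W(q,\tau)$. Put
\begin{equation}
P=q\coth\frac1\tau,\quad Q=\frac{q}{\sinh(1/\tau)},\quad\kappa=\cosh\frac1\tau,
\end{equation}
so that $P=\kappa Q$ and $P^2-Q^2=q^2$. Here $u(\omega)^{-2}=\omega^2-2\omega\coth(1/\tau)+1$~\cite{BJW,BJ}. Substitute $q\omega=P+Q\cosh\eta$, where $\eta=\alpha+\ii\beta$ with $\alpha>0$ and $0\le\beta\le\pi$. Then~(\ref{eq:param}) becomes
\begin{equation}\label{eq:eta}
m=\frac1{Q\sinh\eta},\qquad z=(1+m)(P+Q\cosh\eta).
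\end{equation}
The function $\sinh$ is injective on this half-strip, so the noise curve is simple for all $q$ and $\tau$.

Write $h=\cosh\alpha$, $x=\cos\beta$ and $\Delta=|\sinh\eta|^2=h^2-x^2$. Taking the imaginary part of~(\ref{eq:eta}) gives $\im z=(Q-\Phi)\sinh\alpha\sin\beta$, where
\begin{align}
\Phi(h,x)&=\frac{\kappa h+x}{\Delta\sqrt{h^2-1}}\nonumber\\
&=\frac1{2\sqrt{h^2-1}}\Big(\frac{\kappa+1}{h-x}+\frac{\kappa-1}{h+x}\Big).\label{eq:Phi}
\end{align}
The noise curve is given by $\Phi=Q$, and on it $|m|^{-2}=Q^2\Delta$. Its extreme points are located in appendix~\ref{app:exp}, with the following outcome.

\begin{theorem}\label{th:exp}
For $W(q,\tau)$, both numbers in~(\ref{eq:bracket}) are optimal. The edge values satisfy $m_\pm^2=1/R_\pm$, where $R_\pm$ is the unique positive root of
\begin{equation}\label{eq:edges}
R^{3/2}=P\sqrt{R+Q^2}\pm Q^2.
\end{equation}
Thus $T_+=N/R_-$ for $q<1$. If $(Q^2-1)\sqrt{Q^2+1}\le\kappa$, then $T_-=N/R_+$, and this is optimal even for the plain loss. Otherwise
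\begin{equation}\label{eq:Tminus}
T_-=\frac{2N}{1+Q^2+\sqrt{(1+Q^2)^2+4q^2}}.
\end{equation}
\end{theorem}

Table~\ref{tab} evaluates these formulas at the dimensions used in~\cite{BJ}. For $\tau=3$, a thousand correlated samples are worth as few as about $155$ independent ones for some populations, and as many as about $942$ for others, already for the plain loss.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\tau$ & $T_-$ & $Nm_+^2$ & $T(1-e^{-1/\tau})$ & $T_{\rm cl}$ & $T_+$\\
\hline
1 & 550 & 550 & 632 & 762 & 979\\
3 & 154 & 155 & 283 & 322 & 942\\
20 & 5 & 14 & 49 & 50 & 931\\
\hline
\end{tabular}
\end{center}
\caption{Limiting formulas evaluated at $N=500$, $T=1000$, and rounded. Here $T_{\rm cl}=T\tanh(1/\tau)$.}
\label{tab}
\end{table}

As $\tau\to\infty$ at fixed $q$, Eqs.~(\ref{eq:edges}) and~(\ref{eq:Tminus}) give
\begin{equation}
T_-\sim\frac{T}{q\tau^2},\qquad Nm_+^2\sim\frac{T}{(4q)^{1/3}\tau^{4/3}}.
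\end{equation}
So the rule of thumb $T/\tau$ can overstate the worth of the data by an arbitrarily large factor, even for the plain loss. It can also understate it by an arbitrarily large factor, since $T_+\ge\min(N,T)$ for all $\tau$.

\subsection{Longer memory and sparser sampling}

Keeping only every $k$-th sample turns $W(q,\tau)$ into $W(kq,\tau/k)$. This is routine practice in Monte Carlo work. It costs samples but removes correlations, so its net effect on the cleaned estimator is not obvious.

\begin{theorem}\label{th:paths}
(i) If $\tau\le\tau'$, then $W(q,\tau)\succeq W(q,\tau')$.

(ii) If $q\le\sinh(1/\tau)$, in particular if $N\tau\le T$, then $W(q,\tau)\succeq W(kq,\tau/k)$ for all $k\ge1$.

(iii) Let $q=1/2$, $\tau=20$ and $\mu=(1-\epsilon)\delta_1+\epsilon\delta_{6.9}$ with $\epsilon>0$ small enough. Then keeping only every $40$th sample strictly lowers the plain loss.
\end{theorem}

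\textit{Proof.} For (i) and (ii), join the first noise $W$ to the second noise $W'$ by a path of parameters, and let a dot denote the derivative along it. Fix $z'\in\CC^+$ and $m=m_{W'}(z')$. Keeping $m$ fixed, follow $\eta$ and $z$ in~(\ref{eq:eta}) backwards along the path. This is possible as long as $\alpha$ stays positive, that is, as long as $1/(Qm)\notin\ii(0,1]$.

Let $y=\cosh\eta\in\CC^+$. Since $(Qy)^2=Q^2+m^{-2}$, the derivative of $\log z$ is
\[
\frac{\dot P+\dot Q/y}{P+Qy}=\frac{\dot Q}{Py}+\frac{q\dot q}{P(P+Qy)}.
\]
The derivative of $\arg z$ is therefore
\begin{equation}\label{eq:flow}
-\frac{\im y}{P}\left[\frac{\dot Q}{|y|^2}+\frac{q\dot q}{Q|y+\kappa|^2}\right].
\end{equation}
Also, $\arg z=\arg(1+m)+\arg(P+Qy)<\pi$. Suppose that the bracket is non-negative whenever $\im z>0$, and that $\alpha$ cannot reach zero. Then $\arg z$ does not decrease on the way back. We end at a point $z=\phi_0(z')$ with $\arg z'\le\arg z<\pi$ and $m_W(z)=m$. This point depends analytically on $z'$, and equals $m_W^{-1}(m_{W'}(z'))$ near infinity. Hence $\phi_0\in\mathcal S$, and Lemma~\ref{lem:lift} applies. It remains to check the two suppositions.

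In (i) we have $\dot q=0$ and $\dot Q>0$, so the bracket is positive. On the way back, $1/(Qm)$ moves radially outwards and cannot enter $\ii(0,1]$.

In (ii) we increase $\delta=1/\tau$ at fixed $q/\delta$. Then $Q$ decreases, so $Q\le1$ on the whole path. When $\im z>0$ we have $\Phi<Q$, and~(\ref{eq:Phi}) gives
\begin{equation}\label{eq:away}
2(h-x)\sqrt{h^2-1}\ge\kappa+1.
\end{equation}
This keeps $\alpha$ away from zero. The bracket in~(\ref{eq:flow}) equals
\[
\frac Q\delta\left[\frac{\sinh^2\delta}{|y+\kappa|^2}-\frac{\delta\coth\delta-1}{|y|^2}\right].
\]
Comparing Taylor coefficients gives $\delta\cosh\delta\le(1+\delta^2/3)\sinh\delta$ and $3\sinh^2\delta\ge\delta^2(1+2\cosh\delta)$. Therefore $\sinh^2\delta\ge(1+2\kappa)(\delta\coth\delta-1)$, and it suffices to show that $|y+\kappa|^2\le(1+2\kappa)|y|^2$. Using $|y|^2=h^2+x^2-1$ and $\re y=hx$, we find
\begin{multline*}
(1+2\kappa)|y|^2-|y+\kappa|^2\\
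=\kappa\big[(h-x)^2+(h^2-1)+x^2-1-\kappa\big].
\end{multline*}
The first two terms in the bracket sum to at least the left hand side of~(\ref{eq:away}), so the expression is non-negative.

For (iii), evaluate~(\ref{eq:edges}) with the plus sign at $R=5.9^2$. The left hand side is $205.4$. The right hand side is $216.1$ for the full series and $198.0$ for the thinned one. Hence $m_+<1/5.9<m'_+$, and the two-point construction of appendix~\ref{app:converse} applies with $b=5.9$.~$\square$

\section{Conclusions}

For optimal covariance cleaning in the sandwich model, a sampling scheme with a simple noise curve is ranked against all others by that curve and its rank. The effective number of samples depends on the population and the target. It is always confined to the interval $[T_-,T_+]$ of~(\ref{eq:Tpm}), which can be computed from $q$ and the spectral density alone. For exponentially-decaying auto-correlations, neither end of this interval can be improved.

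We leave two questions open. When $\Gamma_W$ intersects itself, there is a gap between the sufficient and the necessary conditions of Theorem~\ref{th:compare}. And when the point of $\Gamma_W$ nearest to zero is not $m_+$, we have located the best guaranteed number of samples for the plain loss alone only between $T_-$ and $Nm_+^2$.

\appendix

\section{Necessity of the conditions in Theorem~\ref{th:compare}}
\label{app:converse}

\textit{The rank.} Suppose that $\rk W<r<\rk W'$, and take $\mu=(1-r)\delta_0+r\delta_1$. The mass of $\rho_E$ at zero is $1-\min(r,\rk W)$, by Proposition~2.2 of~\cite{CH}. Also, $c=0$ implies $\lambda=0$ by~(\ref{eq:cond}). For $W'$, the events $c=0$ and $\lambda'=0$ have equal probability, so they coincide and $L(\mu,W')=0$. For $W$, both values of $c$ occur on the event $\lambda=0$, so $L(\mu,W)>0$. This proves the rank condition in (ii) and (iii).

\textit{Populations close to the identity.} Fix distinct nonzero numbers $b_1,\dots,b_n>-1$ and real numbers $f_1,\dots,f_n$. Take
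\[
\mu=(1-n\epsilon)\delta_1+\epsilon\sum_j\delta_{1+b_j},
\]
with the target $f(1)=0$, $f(1+b_j)=f_j$. Put
\[
\varrho=\Pi_Z(1,\cdot),\qquad\sigma=\sum_jf_j\,\Pi_Z(1+b_j,\cdot).
\]
Then $\EE(f(c)|\lambda)=\epsilon\,\dd\sigma/\dd\rho_E$, so that $L_f=\epsilon\sum_jf_j^2-\epsilon^2J_\epsilon(W)$ with
\begin{equation}
J_\epsilon(W)=\int\Big(\frac{\dd\sigma}{\dd\rho_E}\Big)^2\dd\rho_E.
\end{equation}
By~(\ref{eq:kernel}), the $M$-transform of $\varrho$ is $v(z)=1/(Z(z)-1)$. That of $\sigma$ is $F(v(z))$, where
\begin{equation}\label{eq:F}
F(v)=\sum_jf_j\,\frac{(1+b_j)v}{1-b_jv}.
\end{equation}
We shall choose $F$ so that $J_\epsilon(W')>J_\epsilon(W)$ for small $\epsilon$.

\textit{An upper bound.} Let $H=\mathcal H_W\cup[-1,0]$. Suppose that $U\supset H$ is a bounded open set, that $F$ has no pole in $\overline U$, and that $|\im F(v)|\le B|\im v|$ on $U$. We claim that
\begin{equation}\label{eq:upper}
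\limsup_{\epsilon\to0}J_\epsilon(W)\le B^2.
\end{equation}
By~(\ref{eq:sub}), $m_E(z)=m_W(\zeta)\in H$ for all $z\in\CC^+$. On the other hand,
\[
m_E=(1-n\epsilon)v+\epsilon\sum_j\frac{(1+b_j)v}{1-b_jv}.
\]
For small $\epsilon$, the right hand side is outside $H$ whenever $v\in\partial U$. The connected set $v(\CC^+)$ therefore misses $\partial U$. It accumulates at $0\in U$, so it lies in $U$.

It follows that $Bv\pm F(v)$ has non-positive imaginary part on $\CC^+$. By Stieltjes inversion, $|\sigma|\le B\varrho$ on $(0,\infty)$. To treat the atom at zero, let $v_0=v(\ii0^+)\in[-1,0]$. Then $\varrho(\{0\})=v_0+1$. Since $F(-1)=-\sum_jf_j$, we also have $\sigma(\{0\})=F(v_0)-F(-1)$. The hypothesis on $F$ bounds its derivative by $B$ on $[-1,0]$, so $|\sigma|\le B\varrho$ at zero as well. Finally $\varrho\le\rho_E/(1-n\epsilon)$, which gives~(\ref{eq:upper}).

\textit{A lower bound.} For bounded continuous $g$, the Cauchy-Schwarz inequality gives
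\begin{equation}\label{eq:lower}
J_\epsilon(W')\int g^2\,\dd\rho_{E'}\ge\Big(\int g\,\dd\sigma'\Big)^2.
\end{equation}
As $\epsilon\to0$, $\rho_{E'}$ converges weakly to $\rho_{W'}$. So does $\varrho'$, which differs from $\rho_{E'}$ by $O(\epsilon)$ in total variation. Hence $v'\to m_{W'}$ on $\CC^+$. Each probability measure $\Pi_{Z'}(1+b_j,\cdot)$ then converges weakly to its value at $\epsilon=0$. Thus $\sigma'$ converges to the signed measure $\sigma'_0$ with $M$-transform $F\circ m_{W'}$.

\textit{Proof of (iii).} We have $\mathcal H_W\cap\mathbb R=[m_-,m_+]$. If one of the two edge inequalities fails, there is a real $x\notin H$ with $m'_-<x<m'_+$. Take $n=1$ and $f_1=b_1=b=1/x$, which exceeds $-1$. Then $f(c)=c-1$ on the support of $\mu$, so $L_f$ is the plain loss. The only pole of $F$ is $x$, and~(\ref{eq:upper}) shows that $J_\epsilon(W)$ stays bounded.

There is a real $\lambda_*\notin I'$ with $m_{W'}(\lambda_*)=x$, and $\lambda_*>0$ because $x\notin[-1,0]$. The function $F\circ m_{W'}$ has a pole there. So $\sigma'_0$ has an atom outside the support of $\rho_{W'}$, which is the outlier of~\cite{BGN}. Taking $g$ in~(\ref{eq:lower}) concentrated near $\lambda_*$ gives $J_\epsilon(W')\to\infty$. Hence $L(\mu,W')<L(\mu,W)$ for all small $\epsilon$.

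\textit{Proof of (ii).} Suppose that $\mathcal H_{W'}\not\subset\mathcal H_W$. The complement of $\mathcal H_W$ is connected and unbounded, so it must meet $\Gamma_{W'}$. Being open, it contains a non-real point $m_{W'}(\lambda_0+\ii0^+)$. Choose a closed disc $D$ around this point, disjoint from $H$ and from the real axis, and let $D^*$ be its mirror image. Fix a continuous $g\ge0$ with $g(\lambda_0)>0$, supported where $m_{W'}(\lambda+\ii0^+)\in D$.

The compact set $H\cup D\cup D^*$ has a connected complement. Indeed, that complement is obtained from the exterior of $\mathcal H_W$ by removing two closed discs and at most one slit, $[-1,m_-)$. Given $M>1$, consider the function equal to $0$ near $H$ and to $Mv$ near $D\cup D^*$. By Runge's theorem, it is a uniform limit of polynomials on a neighborhood of this compact set. The polynomials may be taken real and vanishing at zero. Each of them is in turn a locally uniform limit of functions~(\ref{eq:F}), as one sees by taking divided differences of $v/(1-bv)$ in $b$ near $b=0$.

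Using Cauchy's estimates near the real axis, we obtain an $F$ of the form~(\ref{eq:F}) with
\[
|\im F|\le|\im v|\ \text{near }H,\qquad\frac{\im F}{\im v}\ge M-1\ \text{on }D.
\]
Now~(\ref{eq:upper}) holds with $B=1$. By Stieltjes inversion, $\sigma'_0\ge(M-1)\rho_{W'}$ on the support of $g$, so~(\ref{eq:lower}) gives
\[
\liminf_{\epsilon\to0}J_\epsilon(W')\ge(M-1)^2\,\frac{\big(\int g\,\dd\rho_{W'}\big)^2}{\int g^2\,\dd\rho_{W'}}.
\]
This exceeds one for large $M$. Then $L_f(\mu,W')<L_f(\mu,W)$ for small $\epsilon$, contradicting $W\succeq W'$.~$\square$

\section{Extreme points of the exponential noise curve}
\label{app:exp}

We prove Theorem~\ref{th:exp}. Optimality of $T_\pm$ follows from Theorem~\ref{th:eff}, since the curve is simple. By~(\ref{eq:Phi}), $\Phi$ decreases strictly from $\infty$ to $0$ as $h$ runs over $(1,\infty)$. So $\Phi=Q$ defines $h$ as a function of $x\in[-1,1]$. Put $R=Q^2\Delta=|m|^{-2}$. At $x=\pm1$ we have $\Delta=h^2-1$, and $\Phi=Q$ becomes~(\ref{eq:edges}). This also shows that the positive root is unique.

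It remains to maximize $\Delta$. Regard $\Phi$ as a function of $x$ and $\Delta$. It is decreasing in $\Delta$, so $\dd\Delta/\dd x$ along the curve has the sign of
\[
\frac{\partial\log\Phi}{\partial x}\Big|_\Delta=\frac{\kappa x+h}{h(\kappa h+x)}-\frac{x}{h^2-1}.
\]
After clearing denominators, this is the sign of
\[
(h^2-1)\Delta-x(\kappa h+x)=\Delta\sqrt{h^2-1}\,\big(\sqrt{h^2-1}-Qx\big),
\]
where we used $\Phi=Q$. It is positive for $x\le0$. For $x>0$ it is the sign of $h-h_x$, with $h_x=\sqrt{1+Q^2x^2}$, and hence of $\Phi(h_x,x)-Q$. A direct substitution shows that this is the sign of
\[
\kappa-(Q^2-1)\,x\,h_x.
\]

If $(Q^2-1)\sqrt{Q^2+1}\le\kappa$, then $\Delta$ increases all the way to $x=1$. So $T_-=Nm_+^2$, which is optimal for the plain loss by Theorem~\ref{th:eff}(ii).

Otherwise $Q>1$, and the maximum is at the unique $x\in(0,1)$ with $\kappa=(Q^2-1)xh_x$, where $h=h_x$. At that point,
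\[
R-Q^2=Q^2(Q^2-1)x^2,\qquad R-1=(Q^2-1)h^2.
\]
Multiplying gives $(R-Q^2)(R-1)=P^2$, that is, $R^2-(1+Q^2)R-q^2=0$. Its positive root yields~(\ref{eq:Tminus}).~$\square$

\end{document}
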